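\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Cost}{\operatorname{Cost}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\mC}{\mathsf{C}}
\newcommand{\mT}{\mathsf{T}}

\title{Exact Noise-corrected GRPO: Unbiased Gradients at Optimal Cost,\\ With or Without the Flip Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reinforcement learning with verifiable rewards depends on verifiers that make mistakes. El Mansouri et al.\ showed that known flip rates suffice to recover the clean gradient of Dr.GRPO. For Group Relative Policy Optimization (GRPO) itself, their correction leaves a random multiplicative error, because the clean reward standard deviation is unobserved. We remove both the error and the need to know the rates. A parameter-free stopping rule for the group size gives an exactly unbiased estimate of the clean GRPO gradient, for every informative flip channel and every success probability in $(0,1)$. It can use known rates, calibration responses, or simply two independent verdicts per response. The last option needs no labels and allows arbitrary prompt-dependent rates. In each setting the product of expected cost and variance is optimal up to an absolute constant for bounded scores, at every noise level and difficulty. No bounded group can be exactly unbiased, but capping our rule gives exponentially small bias. With known rates or calibration, the exponent has the best possible order among bounded estimators.
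\end{abstract}

\section{Introduction}

Reinforcement learning with verifiable rewards (RLVR) trains a language model on the verdicts of an automatic checker. Checkers accept some wrong answers and reject some right ones. A standard model treats the verdict as a latent reward $r^*\in\{0,1\}$ passed through a channel with false positive rate $\rho^+$ and false negative rate $\rho^-$ \cite{source,cai,rad}. The aim of a noise correction is to recover, in expectation, the update that $r^*$ would have produced.

For GRPO \cite{shao} this update is the gradient $\nabla_\theta L_{\pi_k}$ of a surrogate normalized by the standard deviation $\sigma$ of the clean reward. The main theorem of El Mansouri, Izzati, Seddik and Lahlou \cite[Theorem 5.4]{source} shows that noise shrinks this gradient by a factor $\alpha\le1$. It also shows that, when the flip rates are known, their corrected objective satisfies
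\begin{equation}\label{eq:old}
\nabla_\theta L^{\mathrm{Deb}}_{\pi_k}=\frac{\sigma}{\sqrt Z}\,\nabla_\theta L_{\pi_k},
\end{equation}
where $Z$ is an unbiased estimate of $\sigma^2$. The factor $\sigma/\sqrt Z$ is random, and $Z$ must be clipped because it can be negative. Estimating the flip rates adds a second factor \cite[Theorem 5.5]{source}.

We eliminate both factors by \textbf{letting the size of the group perform the normalization}. We draw pairs of responses until a random walk driven by their verdicts first reaches $+1$, and we add up their unnormalized gradient terms. The expected number of pairs is exactly the multiplier that cancels the noise and divides by $\sigma$.

\paragraph{Contributions.} Let $\tau=1-\rho^+-\rho^-$, and let $B$ bound the norm of the score.
\begin{itemize}
\item \textbf{An exactly unbiased GRPO gradient} (Theorem~\ref{thm:main}). Under the assumptions of \cite{source}, with a random group size, our estimator has mean exactly $\nabla_\theta L_{\pi_k}$. This remains true when the known rates are replaced by calibration responses or by a second verdict on each response.
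\item \textbf{The optimal cost of correction} (Theorem~\ref{thm:lower}). The best product of expected cost and variance is $\Theta(B^2\alpha^{-2})$ with known rates or calibration. It is $\Theta(B^2(\alpha^{-2}+\tau^{-2}+\sigma^2\alpha^{-4}))$ with two verdicts and unknown rates. At large budgets, allowing bias gains at most a constant factor in mean squared error.
\item \textbf{The optimal bias under a hard budget} (Theorem~\ref{thm:cap}). With known rates or calibration and at most $n$ responses, the best relative bias of a bounded estimator is $\exp(-\Theta(n\alpha^2\sigma^2))$ as $n\to\infty$. The bound on the estimator is allowed to grow polynomially with $n$.
\end{itemize}

\begin{center}\fbox{\textbf{Note.} Complete proofs are collected in Appendix~\ref{app}.}\end{center}

\section{Background}

\paragraph{GRPO and Dr.GRPO.} GRPO \cite{shao} centers the rewards for each prompt and divides by their standard deviation. Dr.GRPO \cite{liu} omits the division. Its gradient is linear in the reward, so the corrected reward $(\tilde r-\rho^+)/\tau$, adapted from Natarajan et al.\ \cite{natarajan}, makes it unbiased. The division is what makes GRPO harder to correct.

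\paragraph{Positioning within prior work.} The closest results are those of \cite{source} and Cai et al.\ \cite{cai}. The latter give an unbiased correction that needs both rates and a directional correction that needs only $\rho^-$. Their unbiasedness guarantee applies before normalization. Rad et al.\ \cite{rad} analyze the uncorrected dynamics. To our knowledge, \eqref{eq:old} is the strongest earlier guarantee for recovering the normalized gradient under noise.

For clean rewards, Davis and Recht \cite{davis} show that fixed groups weight the policy gradient by a polynomial in the success probability. We use this observation in our fixed-budget lower bounds. Bay and Yearick \cite{bay} show that ordinary GRPO with $G$ responses has relative bias $1/(8G\sigma^2)+O(G^{-2})$ even without noise. A stopped-sum estimator, which samples until a group contains both a success and a failure, is studied in \cite{stopped}. Our estimator is also a stopped sum, with a different stopping rule.

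In simulation, Mendo \cite{mendo} constructs a stopping time of mean $p^{-1/2}$ from a coin of bias $p$, and Moka et al.\ \cite{moka} estimate reciprocal means of nonnegative variables. Here the $p$-coin is hidden. If $\rho^+>0$, the Keane--O'Brien theorem \cite{keane} rules out simulating it from the verdicts for all $p\in(0,1)$, so one cannot first remove the noise and then apply a clean method.

The idea that the covariance of two measurements isolates the signal variance is Spearman's \cite{spearman}. It appears for reward judges in \cite{yin}, and the ambiguity of single verdicts is discussed in \cite{zhu}. Inferring error rates from several raters goes back at least to Dawid and Skene \cite{dawid}. Our cost lower bounds use a two-point form of the sequential information inequality of Wolfowitz \cite{wolfowitz}.

\section{Preliminaries on the Noiseless Case}

Fix a prompt $q$. Every quantity below, including the flip rates, may depend on $q$. Responses are drawn from the current policy $\pi_k(\cdot\mid q)$, which has full support on a countable set. Put $p=\E r^*\in(0,1)$ and $\sigma^2=p(1-p)$. As in \cite{source}, the clean surrogate is
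\[
L_{\pi_k}(\pi)=\frac{\E_{o\sim\pi}[r^*(q,o)]-p}{\sigma}.
\]
Call $S(o)=\nabla_\theta\pi_\theta(o\mid q)/\pi_k(o\mid q)$ the \emph{score}. We assume that $\E\|S\|<\infty$ and that differentiation commutes with summation. Then $\E S=0$, and our target is
\[
g:=\nabla_\theta L_{\pi_k}(\pi_\theta)=\frac{\E[(r^*-p)S]}{\sigma}.
\]
We do not require $\pi_\theta=\pi_k$. Since $\E|r^*-p|=2\sigma^2$, the bound $\|S\|\le B$ implies $\|g\|\le2B\sigma$.

We use Wald's identities \cite{chow}. Let $\xi_i$ be i.i.d.\ integrable vectors adapted to a filtration, each independent of the past, and let $N$ be a stopping time with $\E N<\infty$. Then
\begin{equation}\label{eq:wald}
\E\sum_{i\le N}\xi_i=\E N\cdot\E\xi_1,\qquad
\E\Big\|\sum_{i\le N}(\xi_i-\E\xi_1)\Big\|^2=\E N\cdot\Var\xi_1 .
\end{equation}
Here $\Var\xi=\E\|\xi-\E\xi\|^2$, which is assumed finite in the second identity.

\section{Noisy GRPO}

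\paragraph{Binary corruption model.} A \emph{verdict} on $o$ is a bit $Y=\tilde r(q,o)$ with $\Pr(Y=1\mid o)=\rho^++\tau r^*(q,o)$, where $\tau>0$. Different verifier calls use independent noise. Define
\[
\mu=\E Y=\rho^++\tau p,\qquad v=\mu(1-\mu),\qquad c=\tau^2\sigma^2,\qquad \alpha=\sqrt{c/v}.
\]
This $\alpha$ is the attenuation factor of \cite{source}. Expanding $v=(\rho^++\tau p)(\rho^-+\tau(1-p))$ gives
\begin{equation}\label{eq:v}
v\ge\tau\sigma^2(\rho^++\rho^-+\tau)=\tau\sigma^2\ge c .
\end{equation}

\paragraph{Expectation and covariance.} If $Y,Y'$ are two verdicts on one response, then
\begin{equation}\label{eq:ident}
\E[YS]=\sqrt c\,g,\qquad c=(\mu-\rho^+)(1-\rho^--\mu)=\Cov(Y,Y').
\end{equation}
The task is therefore to multiply $\E[YS]$ by $c^{-1/2}$ without bias. The two expressions for $c$ lead to two models of access.

\begin{definition}[Access models]
In the \emph{calibrated model} $\mC$, each response receives one verdict. We may also obtain fresh verdicts $A^0\sim\mathrm{Bernoulli}(\rho^+)$ and $A^1\sim\mathrm{Bernoulli}(1-\rho^-)$ on calibration responses known to be wrong and right, respectively. In the \emph{two-verdict model} $\mT$, each response receives two verdicts, and there are no calibration responses.
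\end{definition}

If the rates are known, $A^0$ and $A^1$ can be simulated. Model $\mC$ thus covers the assumptions behind \eqref{eq:old}.

An \emph{instance} consists of the law of $(r^*,S)$ and the two rates. A \emph{procedure} draws responses sequentially, sees only their scores and verdicts, may randomize, and outputs an estimate $\hat g$. Its $\Cost$ is the expected number of responses drawn, including calibration responses, and is required to be finite. For a nonempty relatively open set $\mathcal U$ of admissible triples $(p,\rho^+,\rho^-)$, let $\mathcal I(\mathcal U,B)$ be the class of instances with parameters in $\mathcal U$ and $\|S\|\le B$.

\begin{proposition}[Two obstacles]\label{prop:no}
Fix any $\mathcal U$ and $B>0$.
\begin{enumerate}
\item[(a)] In either model, no procedure that draws a bounded number of responses is unbiased for $g$ on $\mathcal I(\mathcal U,B)$, even if it is told the rates.
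\item[(b)] With one verdict per response and no calibration, two instances in $\mathcal I(\mathcal U,B)$ produce identically distributed observations but have different $g$.
\end{enumerate}
\end{proposition}

An exact correction therefore needs a random group size and some information beyond single verdicts. The next section shows that either access model supplies enough.

\section{Noise Correction}

\subsection{Noise debiasing}

A walk with steps in $\{-1,0,1\}$ and drift $\delta>0$ reaches $+1$ after $1/\delta$ steps on average. Mixing two drifts with an arcsine-distributed weight turns this reciprocal into a reciprocal square root. The integral involved is a case of Feynman's parametrization.

\begin{proposition}[Arcsine stopping time]\label{prop:stop}
Let $X^{(1)},X^{(2)}\in\{-1,0,1\}$ have means $\delta_1,\delta_2>0$, and suppose each equals $-1$ with probability at most $b$. Draw $t\sim\mathrm{Beta}(\frac12,\frac12)$ once. Given $t$, take i.i.d.\ steps, each distributed as $X^{(1)}$ with probability $t$ and as $X^{(2)}$ otherwise. Let $N$ be the first time their sum equals $1$. Then
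\[
\E N=\frac1{\sqrt{\delta_1\delta_2}},\qquad
\E N^2\le\E N\left(\frac{\delta_1+\delta_2}{\delta_1\delta_2}+\frac{3b}{4}\Big(\frac{\delta_1+\delta_2}{\delta_1\delta_2}\Big)^2\right).
\]
\end{proposition}

One \emph{round} draws two responses $o_1,o_2$ with verdicts $Y_1,Y_2$. In model $\mT$ it also obtains second verdicts $Y_1',Y_2'$. Algorithm~\ref{alg} uses the following steps and constant $\kappa$. The last three columns are needed only for the analysis.
\begin{center}
\begin{tabular}{ccccccc}
\toprule
Model & $X^{(1)}$ & $X^{(2)}$ & $\kappa$ & $\delta_1$ & $\delta_2$ & $b$\\
\midrule
$\mC$ & $Y_1-A^0$ & $A^1-Y_1$ & $1$ & $\tau p$ & $\tau(1-p)$ & $v$\\
$\mT$ & $(Y_1-Y_2)(Y_1'-Y_2')$ & $1$ & $\sqrt2$ & $2c$ & $1$ & $2v^2$\\
\bottomrule
\end{tabular}
\end{center}

\begin{algorithm}[ht]
\caption{Exact noise-corrected GRPO gradient for one prompt}\label{alg}
\begin{algorithmic}
\STATE Draw $t\sim\mathrm{Beta}(\frac12,\frac12)$. Set $W\leftarrow0$ and $\hat g\leftarrow0$.
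\WHILE{$W<1$}
\STATE Draw $o_1,o_2\sim\pi_k(\cdot\mid q)$ and obtain their verdicts.
\STATE $\hat g\leftarrow\hat g+\frac\kappa2(Y_1-Y_2)\big(S(o_1)-S(o_2)\big)$.
\STATE With probability $t$, set $W\leftarrow W+X^{(1)}$. Otherwise set $W\leftarrow W+X^{(2)}$.
\ENDWHILE
\STATE \textbf{Output:} $\hat g$.
\end{algorithmic}
\end{algorithm}

Every response receives a weight in $\{0,\pm\kappa/2\}$. The algorithm divides by no estimated quantity and needs no lower bound on $\tau$ or $\sigma$. Define
\[
\Phi_{\mC}=\alpha^{-2},\qquad \Phi_{\mT}=\alpha^{-2}+\tau^{-2}+\sigma^2\alpha^{-4}.
\]

\begin{theorem}[Exact gradient]\label{thm:main}
For every instance and in either model, Algorithm~\ref{alg} stops after $1/(\kappa\tau\sigma)$ rounds on average, and
\[
\E\hat g=\nabla_\theta L_{\pi_k}(\pi_\theta).
\]
If $\|S\|\le B$, then $\Cost\cdot\Var\hat g\le54B^2\Phi_{\mC}$ in model $\mC$, and $\Cost\cdot\Var\hat g\le14B^2\Phi_{\mT}$ in model $\mT$.
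\end{theorem}

Averaging $m$ independent runs multiplies the cost by $m$ and divides the variance by $m$. Their product is thus the usual measure of efficiency \cite{glynn}. For a sense of scale, take the rates $(0.216,0.324)$ measured in \cite{source}. A run in model $\mT$ then draws about $6.1$ responses on average at $p=0.5$, and $10.2$ at $p=0.1$.

\begin{corollary}[Extensions]\label{cor:ext}
\leavevmode
\begin{enumerate}
\item[(a)] Replacing $S$ by $\pi/\pi_k-1$ gives an unbiased estimate of $L_{\pi_k}(\pi)$. The same sample serves every policy $\pi$.
\item[(b)] Let $\varepsilon>0$ and $\ell=\sqrt{1+4\varepsilon}$. In model $\mC$, replace $t$ by $\frac12+(t-\frac12)/\ell$ and $\kappa$ by $1/\ell$. Then $\E\hat g=\E[r^*S]/\sqrt{\sigma^2+\varepsilon}$ and $\E N\le\ell/(\tau\sqrt\varepsilon)$ for all $p\in[0,1]$.
\item[(c)] Let $r^*$ be real-valued with variance $\sigma^2>0$. Suppose the verifier outputs values in $[0,1]$ with conditional mean $a+\tau r^*$, for unknown $a$ and $\tau>0$. If each output $y$ is replaced by an independent $\mathrm{Bernoulli}(y)$ bit, the algorithm in model $\mT$ is unbiased for $\E[r^*S]/\sigma$.
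\item[(d)] One verdict from each of three informative verifiers with independent noise also suffices for unbiased estimation of $g$ at finite cost, even if all six rates are unknown and different.
\end{enumerate}
\end{corollary}

By (a), the expected corrected surrogate equals the clean one. The population KL-regularized iteration is therefore the noiseless iteration, so the degradation of the fixed point described in \cite[Corollary 4.3]{source} disappears.

\subsection{Flip rates and optimal cost}

Both efficiency bounds in Theorem~\ref{thm:main} are tight at every parameter value.

\begin{theorem}[Matching lower bounds]\label{thm:lower}
Fix a model, a triple $(p,\rho^+,\rho^-)$ and any neighborhood $\mathcal U$ of it. Let $\Phi$ be the corresponding value of $\Phi_{\mC}$ or $\Phi_{\mT}$.
\begin{enumerate}
\item[(a)] Every procedure that is unbiased on $\mathcal I(\mathcal U,B)$ satisfies
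\[
\sup_{\mathcal I(\mathcal U,B)}\Cost\cdot\Var\hat g\ge B^2\Phi/64 .
\]
\item[(b)] Let $R_n$ be the minimax value of $\E\|\hat g-g\|^2$ on $\mathcal I(\mathcal U,B)$ over all procedures, biased or not, with $\Cost\le n$ throughout that class. Then $\liminf_{n\to\infty}nR_n\ge B^2\Phi/384$.
\end{enumerate}
In model $\mC$, both bounds hold even if the procedure is told $p$, $\rho^+$ and $\rho^-$.
\end{theorem}

In model $\mC$, Algorithm~\ref{alg} is thus within a constant factor of an oracle that knows $\sigma$ and the rates. Moreover, $\sigma^2\alpha^{-4}=v\tau^{-2}\alpha^{-2}$, so
\[
(1+v\tau^{-2})\,\Phi_{\mC}\le\Phi_{\mT}\le3\tau^{-2}\,\Phi_{\mC}.
\]
Replacing all knowledge of the rates by a second verdict costs a factor $O(\tau^{-2})$, however hard the prompt is. This order is attained whenever $\mu$ is bounded away from $0$ and $1$.

\subsection{Hard budgets}

An implementation may need to cap the group size. Proposition~\ref{prop:no} shows that some bias is then unavoidable. The next theorem determines how much.

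\begin{theorem}[Optimal bias exponent]\label{thm:cap}
\leavevmode
\begin{enumerate}
\item[(a)] If Algorithm~\ref{alg} is stopped after at most $n$ rounds, the bounds on $\Cost\cdot\Var\hat g$ still hold, and $\E\hat g=(1-\epsilon_n)g$ with $\epsilon_n\ge0$ and
\[
\epsilon_n\le e^{-n\alpha^2\sigma^2/6}\ \text{ in model }\mC,\qquad
\epsilon_n\le e^{-nc^2/(c+2v^2)}\ \text{ in model }\mT.
\]
\item[(b)] There is an absolute constant $K$ with the following property. Fix $p\le\frac12$, the rates, and $M\ge1$. Consider the instances with these rates, success probability in $[p/2,p]$, $\|S\|\le B$ and $g\ne0$. Suppose a procedure in model $\mC$, which may know the rates, draws at most $n$ policy responses and has $\|\hat g\|\le MB$. Then, over these instances,
\[
\sup\frac{\|\E\hat g-g\|}{\|g\|}\ge\Big(\frac\sigma M\Big)^{K}e^{-Kn\alpha^2\sigma^2},
\]
where $\alpha$ and $\sigma$ are evaluated at $p$.
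\end{enumerate}
\end{theorem}

The case $p\ge\frac12$ follows by exchanging the labels. As the success probability ranges over $[p/2,p]$, $\sigma^2$ falls by a factor of at most $2$ and $v$ grows by a factor of at most $3/2$. Hence $\alpha^2\sigma^2=\tau^2\sigma^4/v$ falls by a factor of at most $6$. The capped algorithm draws at most $2n$ policy responses and has $M=n$. The exponents in (a) and (b) therefore agree up to an absolute constant as $n\to\infty$.

\section{Limitations and Future Work}

We keep the class-conditional noise model of \cite{source}, so errors that depend on the content of a response are not covered. Calibration verdicts must be fresh and must have the rates of the prompt at hand. Model $\mT$ needs a stochastic verifier, since repeating a deterministic one gives no information. Corollary~\ref{cor:ext}(d) is an alternative when several verifiers err independently.

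The optimality results concern bounded scores and procedures that see only scores and verdicts, and their constants are not sharp. We prove the matching hard-budget lower bound only in model $\mC$. The optimal cost when a response may be judged any number of times remains open. We report no training experiments, and sequential sampling may add latency that our cost measure does not count.

\section{Conclusion}

The clean GRPO gradient, including its normalization, can be estimated from noisy verdicts with no bias. It suffices to stop each group at an arcsine-mixed first-passage time. The method works with or without the flip rates, and its cost--variance product is optimal up to an absolute constant in both access models.

\appendix
\section{Proofs}\label{app}

\paragraph{Instances for the lower bounds.}
Take four responses $(s,r)\in\{\pm1\}\times\{0,1\}$ with $r^*=r$. Under $\pi_k$, let $s$ be uniform and let $\Pr(r=1\mid s)=p_s:=p+s\zeta\in(0,1)$. For the softmax family $\pi_\theta\propto\pi_ke^{\theta Bs}$ at $\theta=0$, the score is $S=Bs$. Call this instance $I(p,\zeta,\rho^+,\rho^-)$. It satisfies
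\begin{equation}\label{eq:family}
g=\frac{B\zeta}{\sigma}=\frac{B\tau\zeta}{\sqrt c},\qquad \mu_s:=\E[Y\mid s]=\mu+s\tau\zeta .
\end{equation}
A policy response yields the observation $(s,Y)$ in model $\mC$ and $(s,Y,Y')$ in model $\mT$.

\paragraph{Proof of Proposition~\ref{prop:no}.}
(a) Fix the rates and a small $\zeta\ne0$, and let $p$ vary over an interval within $\mathcal U$. The probability of each observation is affine in $p$, and the set of possible observations does not change. The law of the calibration verdicts does not depend on $p$. With a bounded number of responses, $\E\hat g$ is therefore a polynomial $F(p)$. Unbiasedness would give $F(p)^2p(1-p)=B^2\zeta^2$ on an interval, and hence identically. This fails at $p=0$.

(b) Start from an instance with $\zeta\ne0$ and increase $\rho^+$ slightly. Keep $\rho^-$ fixed, and adjust $p$ and $\zeta$ so that $\mu$ and $\tau\zeta$ do not change. By \eqref{eq:family} the law of $(s,Y)$ is unchanged. By \eqref{eq:ident} $c$ strictly decreases, so $g$ changes. \qed

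\paragraph{Proof of Proposition~\ref{prop:stop}.}
Condition on $t$. Let $X$ be one step, $\delta_t=t\delta_1+(1-t)\delta_2$ its mean, and $W_n$ the sum of $n$ steps. By \eqref{eq:wald}, $\delta_t\E[N\wedge n\mid t]=\E[W_{N\wedge n}\mid t]\le1$, so $N$ has finite conditional mean. Since $W_N=1$, the two identities give
\[
\E[N\mid t]=\delta_t^{-1},\qquad \E[(1-\delta_tN)^2\mid t]=\delta_t^{-1}\Var(X\mid t).
\]
Also $\Var(X\mid t)\le\E[X^2\mid t]=\delta_t+2\Pr(X=-1\mid t)\le\delta_t+2b$. Therefore
\begin{equation}\label{eq:N2}
\E[N^2\mid t]\le2\delta_t^{-2}+2b\,\delta_t^{-3}.
\end{equation}
Write $t=\sin^2\varphi$ with $\varphi$ uniform on $[0,\pi/2]$. For $x>-\min(\delta_1,\delta_2)$, the substitution $y=\tan\varphi$ gives
\[
\E\frac1{\delta_t+x}=\frac2\pi\int_0^\infty\frac{dy}{(\delta_1+x)y^2+\delta_2+x}=\frac1{\sqrt{(\delta_1+x)(\delta_2+x)}}.
\]
At $x=0$ this is the formula for $\E N$. Differentiating once and twice at $x=0$ yields
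\[
\E\delta_t^{-2}=\frac{\delta_1+\delta_2}{2(\delta_1\delta_2)^{3/2}},\qquad
\E\delta_t^{-3}=\frac{3(\delta_1+\delta_2)^2}{8(\delta_1\delta_2)^{5/2}}-\frac1{2(\delta_1\delta_2)^{3/2}}.
\]
Average \eqref{eq:N2} over $t$ and drop the negative term. \qed

\paragraph{Proof of Theorem~\ref{thm:main}.}
\emph{Step 1: the walk.} In model $\mC$ the two steps have means $\mu-\rho^+=\tau p$ and $1-\rho^--\mu=\tau(1-p)$. They equal $-1$ with probabilities $\rho^+(1-\mu)$ and $\rho^-\mu$. Both are at most $v$, because $\rho^+\le\mu$ and $\rho^-\le1-\mu$.

In model $\mT$, $\E X^{(1)}=2\Cov(Y,Y')=2c$. The event $X^{(1)}=-1$ occurs when one response has verdicts $(1,0)$ and the other has $(0,1)$. Each pattern has probability $v-c$, so this event has probability $2(v-c)^2\le2v^2$.

This verifies the table. In both models Proposition~\ref{prop:stop} gives $\E N=1/(\kappa\sqrt c)$.

\emph{Step 2: the mean.} Let $h_i$ be the value of $\frac12(Y_1-Y_2)(S(o_1)-S(o_2))$ in round $i$, so that $\hat g=\kappa\sum_{i\le N}h_i$. The law of $h_i$ does not depend on $t$. Its mean is $\bar h=\E[YS]=\sqrt c\,g$, by \eqref{eq:ident} and $\E S=0$. Given $t$, the rounds are i.i.d.\ and $N$ is a stopping time for them. Thus \eqref{eq:wald} applies, even though $h_i$ and the $i$th step are dependent. Averaging over $t$ gives $\E\sum_{i\le N}\|h_i\|=\E N\,\E\|h_1\|<\infty$ and
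\[
\E\hat g=\kappa\,\E N\,\bar h=g .
\]

\emph{Step 3: the variance.} If $\|S\|\le B$, then $\E\|h_1\|^2\le B^2\Pr(Y_1\ne Y_2)=2vB^2$ and $\|\bar h\|^2\le4B^2\sigma^2c$. Write $\sum_{i\le N}h_i=\sum_{i\le N}(h_i-\bar h)+N\bar h$. The second identity in \eqref{eq:wald} gives
\begin{equation}\label{eq:second}
\E\|\hat g\|^2\le\kappa^2B^2\big(4v\,\E N+8\sigma^2c\,\E N^2\big).
\end{equation}
In model $\mC$ we have $\E N^2\le\E N\,(\tau/c+3v\tau^2/(4c^2))$. A round uses two policy responses and one calibration response. Using \eqref{eq:v},
\[
\Cost\cdot\Var\hat g\le\frac{3B^2}{c}\,(4v+8\tau\sigma^2+6v)\le\frac{54B^2v}{c}=54B^2\Phi_{\mC}.
\]
In model $\mT$ we have $\delta_1+\delta_2\le3/2$, so $\E N^2\le\E N\,(3/(4c)+27v^2/(32c^2))$. A round uses two responses, and so
\[
\Cost\cdot\Var\hat g\le\frac{2B^2}{c}\Big(4v+6\sigma^2+\frac{27\sigma^2v^2}{4c}\Big)
=B^2\Big(\frac8{\alpha^2}+\frac{12}{\tau^2}+\frac{27\sigma^2}{2\alpha^4}\Big)\le14B^2\Phi_{\mT}.
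\]
\qed

\paragraph{Proof of Corollary~\ref{cor:ext}.}
(a) Step 2 uses only that $S$ is integrable and centered, and the stopping rule does not involve $S$. The function $\pi/\pi_k-1$ is integrable and centered, and $\E[r^*(\pi/\pi_k-1)]=\E_\pi r^*-p$.

(b) The modified walk mixes, with weights $t$ and $1-t$, two step laws with means $\frac\tau2(1\pm(2p-1)/\ell)>0$. The product of these means is $\tau^2(\sigma^2+\varepsilon)/\ell^2$. Hence $\E N=\ell/(\tau\sqrt{\sigma^2+\varepsilon})$. Now repeat Step 2 with $\bar h=\tau\E[r^*S]$.

(c) The rounded verdicts are conditionally independent bits with mean $a+\tau r^*$. Thus $\E X^{(1)}=2\tau^2\sigma^2$ and $\bar h=\tau\E[r^*S]$, which is all that unbiasedness requires.

(d) Let $\tau_j>0$ be the value of $\tau$ for verifier $j$, and let $D_j$ be the difference of its verdicts on a pair of responses. Then $\E D_iD_j=2\tau_i\tau_j\sigma^2$ for $i\ne j$. From independent samples, construct the stopping time $N$ for the steps $(D_1D_2,D_1D_3)$, the stopping time $N'$ for $(D_2D_3,1)$, one copy $X$ of $D_2D_3$, and one term $h$ using verifier $1$. Then
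\[
\E[\sqrt2\,NN'Xh]=\sqrt2\cdot\frac1{2\sigma^2\tau_1\sqrt{\tau_2\tau_3}}\cdot\frac1{\sigma\sqrt{2\tau_2\tau_3}}\cdot2\tau_2\tau_3\sigma^2\cdot\tau_1\sigma g=g .
\]
\qed

\paragraph{Proof of Theorem~\ref{thm:lower}.}
\emph{Step 1: a two-point bound.} Suppose that, for all small $|u|$, the class $\mathcal I(\mathcal U,B)$ contains an instance with scalar target $g_u$ and observation law $P_u=(1+u\psi)P_0$ on a finite set. Suppose also that the law of any calibration verdicts does not depend on $u$, and that
\begin{equation}\label{eq:path}
\E_0\psi=0,\qquad \frac{dg_u}{du}\Big|_{u=0}=\E_0\psi^2=:J>0 .
\end{equation}
We show that (a) and (b) then hold with right-hand sides $J/2$ and $J/12$.

Let $d_u$ be the larger of $\KL(P_0\|P_u)$ and $\KL(P_u\|P_0)$. Taylor expansion gives $d_u\sim Ju^2/2$. Let $Q_u$ be the law of the procedure's whole transcript, and let $C_u,m_u,V_u$ be its cost, mean and variance. We may assume that the variances are finite. Put $H^2=\int(\sqrt{dQ_0}-\sqrt{dQ_u})^2$, which is at most the KL divergence in either direction. Applying \eqref{eq:wald} to the log-likelihood ratio gives
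\[
H^2\le\min(C_0,C_u)\,d_u .
\]
Let $\Delta=m_u-m_0=\int(\hat g-\frac{m_0+m_u}2)(dQ_u-dQ_0)$. Factor the last term as $(\sqrt{dQ_u}-\sqrt{dQ_0})(\sqrt{dQ_u}+\sqrt{dQ_0})$ and apply Cauchy--Schwarz to obtain
\begin{equation}\label{eq:hell}
\Delta^2\le H^2(2V_0+2V_u+\Delta^2).
\end{equation}
For an unbiased procedure, $\Delta\sim Ju$ and $H^2\le C_0d_u\to0$ as $u\to0$. By \eqref{eq:hell},
\[
(1-H^2)\Delta^2\le2d_u(C_0V_0+C_uV_u)\le4d_u\sup(\Cost\cdot\Var\hat g).
\]
Letting $u\to0$ shows that the supremum is at least $J/2$.

For (b), take $n$ large and choose a small $u$ with $nd_u=1/2$. Then $(g_u-g_0)^2\sim J/n$ and $H^2\le1/2$, so \eqref{eq:hell} gives $\Delta^2\le2(V_0+V_u)$. Therefore
\[
(g_u-g_0)^2\le3\big((m_0-g_0)^2+(m_u-g_u)^2+\Delta^2\big)\le12\max_{j\in\{0,u\}}\E_j(\hat g-g_j)^2,
\]
and $\liminf nR_n\ge J/12$. It remains to construct such a family with $J\ge B^2\Phi/32$.

\emph{Step 2: model $\mC$.} Use $I(p,\zeta,\rho^+,\rho^-)$ with $\zeta=uBv/(\tau\sqrt c)$. By \eqref{eq:family}, its observation law is $(1+u\psi)P_0$ with $\psi=Bs(Y-\mu)/\sqrt c$, and $g_u=uB^2v/c$. Hence \eqref{eq:path} holds with $J=B^2v/c=B^2\Phi_{\mC}$. The values of $p,\rho^+,\rho^-$ are the same throughout this family, so revealing them changes nothing.

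\emph{Step 3: the family for model $\mT$.} Since $\Phi_{\mT}$ is continuous and $\mathcal U$ is relatively open, it suffices to treat $\rho^+,\rho^->0$. Let $P_0$ be the law of $(s,Y,Y')$ under $I(p,\sigma^2/2,\rho^+,\rho^-)$, so that $g_0=B\sigma/2$. Define
\[
\bar Y=\frac{Y+Y'}2,\quad \Pi=(Y-\mu)(Y'-\mu),\quad
\phi=\frac B{\sqrt c}\Big(s\bar Y-\frac{\Pi}{4\tau}\Big),\quad \psi=\phi-\E_0[\phi\mid s].
\]
We check that $P_u=(1+u\psi)P_0$ comes from an instance in the class when $|u|$ is small. Under $P_u$ the sign $s$ is uniform, and $(Y,Y')$ is exchangeable given $s$. So $P_u$ is determined by $\mu_s(u)=\E_u[Y\mid s]$ and $e_s(u)=\E_u[YY'\mid s]$. Since $\mu_+(0)\ne\mu_-(0)$, the two equations
\[
e_s(u)=\gamma_1\mu_s(u)-\gamma_2,\qquad s=\pm1,
\]
have a unique solution $(\gamma_1,\gamma_2)$, continuous in $u$. At $u=0$ the polynomial $x^2-\gamma_1x+\gamma_2$ has the simple roots $\rho^+$ and $1-\rho^-$. For small $|u|$ its roots $x_0,x_1$ are therefore close to these values, with $0<x_0<\mu_s(u)<x_1<1$. Take the instance with flip rates $(x_0,1-x_1)$ and $p_s=(\mu_s(u)-x_0)/(x_1-x_0)$. Its conditional moments are $\mu_s(u)$ and $(x_0+x_1)\mu_s(u)-x_0x_1=e_s(u)$. Thus it has observation law $P_u$, and its parameters lie in $\mathcal U$.

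By \eqref{eq:ident}, $g_u=\E_u[Bs\bar Y]/\sqrt{\Cov_u(Y,Y')}$. At $u=0$ the covariance has derivative $\E_0[\Pi\psi]$, and $g_0/(2c)=B/(4\tau\sqrt c)$. The derivative of $g_u$ at $0$ is therefore $\E_0[\phi\psi]=\E_0\psi^2$, as \eqref{eq:path} requires.

\emph{Step 4: the value of $J$ in model $\mT$.} We have $p_s\ge p/2$ and $1-p_s\ge(1-p)/2$. So the conditional law of $(Y,Y')$ given $s$ dominates one half of its marginal law. The conditional variance of any function of $(Y,Y')$ is then at least half its marginal variance. Averaging over $s=\pm1$ cancels the cross term and gives
\[
J=\E_0\Var(\phi\mid s)\ge\frac{B^2}{2c}\Big(\Var\bar Y+\frac{\Var\Pi}{16\tau^2}\Big).
\]
Here $\Var\bar Y=(v+c)/2\ge v/2$. From $(Y-\mu)^2=v+(1-2\mu)(Y-\mu)$ and $c\le v$ we get
\[
\Var\Pi=v^2+(1-4v)c-c^2\ge v^2+c-5vc .
\]
Finally, $5vc/(16\tau^2)=5v\sigma^2/16\le5v/64$. Hence
\[
J\ge\frac{B^2}{32c}\Big(v+\frac{v^2+c}{\tau^2}\Big)=\frac{B^2\Phi_{\mT}}{32}.
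\]
\qed

\paragraph{Proof of Theorem~\ref{thm:cap}.}
(a) Inequality \eqref{eq:second} holds with $N\wedge n$ in place of $N$, and $N\wedge n\le N$. So the efficiency bounds persist. By \eqref{eq:wald}, $\E\hat g=\kappa\E[N\wedge n]\bar h=(1-\epsilon_n)g$, where $\epsilon_n=\E(N-n)_+/\E N$.

Condition on $t$. Let $a_\pm=\Pr(X=\pm1\mid t)$ and $\lambda=1-(\sqrt{a_+}-\sqrt{a_-})^2$, and let $D_n=1-W_n$ be the remaining distance. We claim that
\begin{equation}\label{eq:tail}
\E[D_n\mathbf 1_{\{N>n\}}\mid t]\le\lambda^n .
\end{equation}
If $a_-=0$, then $N$ is geometric and equality holds. Otherwise put $z=\sqrt{a_+/a_-}>1$ and $f(x)=xz^x$. Since $a_+/z=a_-z=\sqrt{a_+a_-}$, we have $\E[f(x-X)\mid t]=\lambda f(x)$ for all integers $x\ge1$. As $f(0)=0$, induction gives $\E[f(D_n)\mathbf 1_{\{N>n\}}\mid t]=z\lambda^n$. The inequality $f(x)\ge zx$ for $x\ge1$ proves \eqref{eq:tail}.

Covering a distance $x$ takes $x/\delta_t$ steps on average. Therefore $\E[(N-n)_+\mid t]\le\lambda^n\E[N\mid t]$. Moreover,
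\[
1-\lambda=\frac{\delta_t^2}{(\sqrt{a_+}+\sqrt{a_-})^2}\ge\frac{\delta_t^2}{2(a_++a_-)}\ge\frac{\delta_t^2}{2\delta_t+4b},
\]
and the last expression increases with $\delta_t$. In model $\mC$ we have $\delta_t\ge\tau\sigma^2$ and $b=v\ge\tau\sigma^2$, so $1-\lambda\ge\alpha^2\sigma^2/6$. In model $\mT$ we have $\delta_t\ge2c$ and $b=2v^2$, so $1-\lambda\ge c^2/(c+2v^2)$. These bounds are uniform in $t$, which proves (a).

(b) Let $\epsilon$ be the supremum in the statement. We may assume $\epsilon\le1$. Use the instances $I(p(z),\zeta,\rho^+,\rho^-)$ with $p(z)=p\cdot(1-z)$, $z\in[0,\frac12]$ and $\zeta=p/4$. Their observation laws $P_z$ have
\[
\Pr(Y=1\mid s)=\mu+w_s,\qquad w_s=\tau p\,(s/4-z).
\]
Draw all $n$ observations in advance, and average $\hat g/B$ over the calibration verdicts and the internal randomness. This gives a function $f$, independent of $z$, such that $|f|\le M$ and
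\[
F(z):=\E_z\hat g/B=\sum_{\omega_1,\dots,\omega_n}f(\omega_1,\dots,\omega_n)\prod_{i=1}^nP_z(\omega_i).
\]
The right side is a polynomial in $z$, and we now let $z$ be complex with $|z|\le2$.

For real $x>0$ and complex $w$,
\[
|x+w|\le\frac{|x+w|^2+x^2}{2x}=x+\operatorname{Re}w+\frac{|w|^2}{2x}.
\]
Hence $|\mu+w_s|+|1-\mu-w_s|\le1+|w_s|^2/(2v)$. Since $p\le2\sigma^2$, we have $|w_s|\le\frac92\tau\sigma^2$. It follows that $\sum_\omega|P_z(\omega)|\le1+11\alpha^2\sigma^2$ and $|F(z)|\le Me^{11n\alpha^2\sigma^2}$.

Consider the polynomial
\[
G(z)=F(z)^2\,\frac{p(z)(1-p(z))}{\zeta^2}-1 .
\]
On the disc, $|p(z)|\le3p$ and $|1-p(z)|\le\frac32$. So $|G|\le\Lambda:=73M^2\sigma^{-2}e^{22n\alpha^2\sigma^2}$ there. On $[0,\frac12]$, \eqref{eq:family} gives $G=(\E\hat g/g)^2-1$, so $|G|\le3\epsilon$. Also $G(1)=-1$, which in particular forces $\epsilon>0$.

We apply the two-constants theorem \cite[Section 4.3]{ransford} in the following form. If a polynomial has modulus at most $\Lambda$ on $\{|z|\le2\}$ and at most $\eta\le\Lambda$ on $[0,\frac12]$, then its modulus at $1$ is at most $\eta^\nu\Lambda^{1-\nu}$. Here $\nu\in(0,1)$ is the harmonic measure of the slit in $\{|z|<2\}\setminus[0,\frac12]$ as seen from $1$, an absolute constant. Thus
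\[
1\le(3\epsilon)^\nu\Lambda^{1-\nu},\qquad\text{that is,}\qquad\epsilon\ge\tfrac13\Lambda^{-(1-\nu)/\nu}.
\]
Since $\sigma/M\le\frac12$, the numerical factors are absorbed by taking $K$ large enough. \qed

\end{document}
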